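# Trusted bit rates and the limits of attack-resilient control: an exact Riccati staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unified framework of control and detection, the best attenuation of injection attacks by a linear control station is the value $J_1$ of a model matching problem. This paper determines how far that value can be lowered when a passive plant-side monitor reports to the station over a trusted link with $R_k$ bits at time $k$. The plant is linear, strictly proper and free of faults and noise, and the attack energy has a known bound. Station and monitor may be nonlinear and time-varying and may share a secret key. No constant bit rate improves on $J_1$ over an infinite horizon. If the monitor knows the reference and $R_k\le\rho\log\log k+O(1)$, the optimum is exactly $(1+\lambda_{\max}(P_dS))^{1/2}$ with $d=\lceil1/\rho\rceil$. Here $S$ solves the control Riccati equation and $P_d$ is the $d$-th iterate of the filter Riccati recursion. If only the station knows the reference, a one-way link of $o(\log k)$ bits gives no improvement. A keyed two-way link of $O((\log k)^\rho)$ bits then gives the same formula with $d=\lceil1/(2\rho)\rceil$. The gain over $J_1$ can be arbitrarily large.

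**Index Terms.** Attack-resilient control, image attacks, data rate, coprime factorization, communication complexity.

## I. Introduction

A cyber-physical control system (CPCS) closes its loop over a network on which both commands and measurements can be altered. An attacker who knows the plant can move it while the control station receives nominal data [2], [3]. Such covert attacks remain visible at the plant, where an input residual exposes them [4].

Li, Ding, Zhong, Zhao and Shi [1] build a two-site architecture on this observation. In their detection scheme B, a plant-side monitor sends its findings to the station over a protected channel. Their resilient controller runs at the station and reduces the worst-case effect of a unit-energy attack to a value $J_1$ [1, Thm. 11]. It tolerates multiplicative attacks of gain below $1/J_1$ [1, Thm. 13]. The protected channel carries only the detection outcome. It could also carry information about the attack itself, which raises the question of how many trusted bits are needed to beat $J_1$, and by how much.

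Several lines of work are close to this question. The number $1/J_1$ is the optimal margin for normalized coprime factor uncertainty [5], and it also governs two-port channel uncertainty [6]. Two-way coding changes the signals on the attacked channels, but cannot decouple attacks on both at once [7]. Authentication bits embedded in the measurements are studied in [8] as a means of detection.

In control under data-rate constraints [9], the closest result is due to Martins [10]: finite-set feedback cannot give an unstable plant a finite $\ell_p$ gain. His observation that finitely many responses cannot serve all amplitudes is the starting point of our lower bounds. In our setting an analog but corruptible channel remains available, so the gain is finite and the problem is to find its value. Sabag et al. [11] add a rate-limited link to an LQG loop and minimize directed information. Their disturbances are Gaussian with known statistics, whereas an attacker chooses its amplitude.

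This paper makes the following contributions, under the assumptions of Section II.

- An exact formula for the optimal resilience when the monitor knows the reference (Theorem 1(i)). It is a staircase in the coefficient of $\log\log k$, and it equals $J_1$ at every constant rate.
- A proof that a one-way link needs order $\log k$ bits to be of any use when the monitor does not know the reference (Theorem 1(ii)).
- An exact formula for a keyed two-way link in that situation. The same staircase appears with the rate exponentiated (Theorem 1(iii)).
- The corresponding stability margin for schemes without a key and with zero reference (Corollary 1), and an example in which the improvement over $J_1$ is unbounded.

The proofs use known tools, which are credited where they appear. Communication complexity has been applied to control before, in a different problem [16].

**Notations.** Logarithms are to base 2. The symbols $|\cdot|$ and $|\cdot|_1$ denote the Euclidean norm and the 1-norm. For a signal, $\|\cdot\|_2$ is the $\ell_2$ norm, possibly infinite, and $\|\cdot\|_{[0,k]}$ is its truncation. $\mathcal{RH}_\infty$ is the set of stable proper real-rational matrices, and $\mathrm{col}$ stacks vectors. We set $\lceil1/0\rceil=\infty$.

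## II. Preliminaries and Problem Formulation

### A. System configuration

The plant has a minimal realization
$$x(k+1)=Ax(k)+Bu^a(k),\qquad y(k)=Cx(k),\qquad x(0)=0,$$
with $p$ inputs and $m$ outputs. The station sends $u$ and receives $y^a$, where $u^a=u+a_u$ and $y^a=y+a_y$. The attack
$$a=\mathrm{col}(a_u,-a_y)=\mathrm{col}(u^a,y)-\mathrm{col}(u,y^a)$$
is called the attack information potential in [1]. There are no faults or noise, so the plant-side fault-tolerant controller of [1] is inactive.

### B. Coprime factorizations and residuals

Let $S$ be the stabilizing solution of
$$S=A^TSA+C^TC-F^THF,\qquad H=I+B^TSB,\qquad F=-H^{-1}B^TSA.$$
The normalized image representation $I_G=\mathrm{col}(M,N)$ is the map $r\mapsto\mathrm{col}(u^a,y)$ obtained by setting $u^a=Fx+H^{-1/2}r$. It is stable and inner, and it extends to a Bezout identity over $\mathcal{RH}_\infty$ [18]:
$$\begin{bmatrix}K_c\\K_G\end{bmatrix}\begin{bmatrix}I_G&I_c\end{bmatrix}=I,\qquad K_c=[X\ \ Y],\quad K_G=[-\hat N\ \ \hat M].\tag{1}$$
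Strict properness gives $\hat N(\infty)=0$ and $X(\infty)=H^{1/2}$.

The input residuals at the plant and at the station are
$$r=K_c\,\mathrm{col}(u^a,y)=H^{1/2}(u^a-Fx),\qquad r^c=K_c\,\mathrm{col}(u,y^a).$$
Their difference $\alpha=r-r^c=K_ca$ depends only on the attack.

The reference $v$ takes values in $[-1,1]^p$. The control error is
$$e=\mathrm{col}(u^a,y)-I_Gv=I_G\xi,\qquad \xi=r-v.$$
Since $I_G$ is inner and has a stable left inverse, $\|e\|_2=\|\xi\|_2$.

The controller $(K_c-QK_G)\,\mathrm{col}(u,y^a)=v$ gives $\xi=(K_c-QK_G)a$. The optimal resilience in [1] is therefore
$$J_1=\inf_{Q\in\mathcal{RH}_\infty}\|K_c-QK_G\|_\infty .\tag{2}$$

### C. Problem formulation

**Definition 1.** A *scheme* consists of a station and a monitor, given by arbitrary measurable maps. They may share a random key that is independent of $(v,a)$. At each time $k$:

1. The station computes $u(k)$ from the key, from $y^a$ and $v$ up to time $k$, and from the messages $\mu(0),\dots,\mu(k-1)$.
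2. The monitor computes a message $\mu(k)$ from the key and from $u^a$ and $y$ up to time $k$.

There are three information patterns.

- **Pattern I.** The monitor also knows $v$ up to time $k$.
- **Pattern II.** The monitor does not know $v$.
- **Pattern III.** The monitor does not know $v$, but in step 1 the station also sends it a message $\mu'(k)$.

Each message at time $k$ comes from a fixed set of at most $2^{R_k}$ symbols and cannot be corrupted.

Pattern I corresponds to the assumption of detection scheme A in [1]. Patterns II and III correspond to scheme C, in which the station computes the reference in real time.

**Definition 2.** The *resilience* of a scheme is
$$J=\sup_{v,\ \|a\|_2\le1}\big(\mathbb E\|e\|_2^2\big)^{1/2},$$
where the expectation is over the key.

**Remark 1.** The definition includes alarm-triggered reconfiguration, secret watermarks added by the station, and time-varying Youla parameters. The monitor is passive: it does not act on the plant or recode the attacked channels.

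## III. The Riccati Staircase

### A. Finite-time invertibility of the image representation

Let $\mathcal T_d$ be the block Toeplitz matrix that maps the first $d$ inputs of $I_G$ to its first $d$ outputs. It is injective and $\|\mathcal T_d\|\le1$. Define
$$\gamma_d=1/\sigma_{\min}(\mathcal T_d).$$
Starting from $P_0=0$, let
$$P_{i+1}=A\big(P_i-P_iC^T(I+CP_iC^T)^{-1}CP_i\big)A^T+BB^T .$$

**Lemma 1.**

(a) $\gamma_d^2=1+\lambda_{\max}(P_dS)$.

(b) There are $\Theta,\Lambda\in\mathcal{RH}_\infty$ with $\|\Theta\|_\infty\le\gamma_d$ and $\Theta I_G=I-z^{-d}\Lambda$.

(c) The sequence $\gamma_d$ is nondecreasing, and its limit $\gamma_\infty$ equals $J_1$.

Part (b) is a tangential Carathéodory interpolation theorem [17]. We include the usual isometry proof for completeness.

*Proof.* (a) Let $x_d$ be the state reached under the input string $g\in\mathbb R^{pd}$ of $I_G$. Completing squares in the Riccati equation gives
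$$|g|^2=|\mathcal T_dg|^2+x_d^TSx_d.$$
By induction, the least input-output energy needed to reach $x$ in $i$ steps is $\min\{|\zeta|^2:P_i^{1/2}\zeta=x\}$. Indeed, charging $|Cx|^2$ replaces $P_i$ by the bracket in the recursion, and the state update gives $P_{i+1}$. Hence the maximum of $x_d^TSx_d$ over $|\mathcal T_dg|\le1$ is $\lambda_{\max}(P_dS)$.

(b) The form $\psi(g)=\gamma_d^2|\mathcal T_dg|^2-|g|^2$ is nonnegative. It makes the quotient $\mathcal H$ of $\mathbb R^{pd}$ by its null space a Euclidean space. For $g=(g_0,\dots,g_{d-1})$, put $g^-=(0,g_0,\dots,g_{d-2})$ and let $o(g)$ be the last block of $\mathcal T_dg$. The Toeplitz structure gives
$$\psi(g)+|g_{d-1}|^2=\psi(g^-)+\gamma_d^2|o(g)|^2 .$$
Thus $([g^-],\gamma_do(g))\mapsto([g],g_{d-1})$ is a well-defined linear isometry on a subspace of $\mathcal H\oplus\mathbb R^{p+m}$. Extend it by zero on the orthogonal complement.

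The resulting contraction is the system matrix of a rational $\Theta_0$ with norm at most one on $|z|>1$, so $\Theta_0\in\mathcal{RH}_\infty$. Drive this system by $\gamma_dI_Gg$ from the zero state. By induction on $i<d$, its output at time $i$ is $g_i$ and its next state is $[(0,\dots,0,g_0,\dots,g_i)]$. So $\Theta=\gamma_d\Theta_0$ has the required properties.

(c) Padding $g$ with a leading zero shows that $\gamma_d\le\gamma_{d+1}$. By (1), the matrices in (2) are exactly the left inverses of $I_G$ over $\mathcal{RH}_\infty$. Each of them inverts $\mathcal T_d$, so $\gamma_\infty\le J_1$.

Conversely, take $\Theta$ and $\Lambda$ from (b) and put $\tilde\Theta(z)=\Theta(\lambda z)$ with $\lambda>1$. Since $\|\Lambda\|_\infty\le1+\gamma_\infty$,
$$\|\tilde\Theta I_G-I\|_\infty\le\lambda^{-d}(1+\gamma_\infty)+\gamma_\infty\|I_G(z)-I_G(\lambda z)\|_\infty .$$
Choose $\lambda$ close to one and then $d$ large, so that this is at most a given $\varepsilon<1$. Then $(\tilde\Theta I_G)^{-1}\tilde\Theta$ is a stable left inverse of norm at most $\gamma_\infty/(1-\varepsilon)$. ∎

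### B. Optimal resilience

**Theorem 1.** Consider the system of Section II and let $\rho\ge0$. The infimum of $J$ over each class of schemes is as follows.

| | Pattern | Trusted rate $R_k$ | $\inf J$ |
|---|---|---|---|
| (i) | I | $\le\rho\log\log(k+2)+O(1)$ | $\gamma_{\lceil1/\rho\rceil}$ |
| (ii-a) | II | $o(\log k)$ | $\gamma_\infty=J_1$ |
| (ii-b) | II | $\le\rho\log(k+2)+O(1)$, with $\rho>p/2$ | $\gamma_1$ |
| (iii) | III | $O\big((\log(k+2))^\rho\big)$ | $\gamma_{\lceil1/(2\rho)\rceil}$ |

The implied constants may depend on the scheme. In (i) and (ii), the infimum is approached without a key. No scheme has $J<\gamma_1$, at any rate.

The index $d$ in $\gamma_d$ is the number of samples for which a covert attack goes unanswered. By time $T$, a unit-energy attacker can exhaust its budget with bursts of any one of about $\log T$ different magnitudes. The station cannot respond usefully until it knows which magnitude is in use, and the bit rate determines how long that takes.

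Section IV proves the lower bounds and Section V the upper bounds.

## IV. Analysis of System Dynamics under Image Attacks

### A. Image bursts

Fix $d\ge1$ and $0<\varepsilon<1/4$. Choose a unit vector $g_*$ with $|\mathcal T_dg_*|=1/\gamma_d$, and put
$$\kappa=\frac{2\sqrt{pd}}{\varepsilon},\qquad \theta=\frac{\varepsilon}{d\sqrt p\,\kappa}.$$
Let $h\in\mathbb Z^{pd}$ be a nearest integer vector to $\kappa g_*$. Fix an integer $W\ge\max\{2/\theta,\ |h|_1/\varepsilon,\ \kappa/\varepsilon\}$. The *scales* are
$$s_j=\kappa W^{-j}\le\varepsilon,\qquad j=1,\dots,L,$$
where $L$ will be large.

Time is divided into slots of $d$ samples, and signals on a slot are regarded as vectors of $d$ blocks. A *burst of scale $j$* consists of a reference $v\in\mathbb R^{pd}$ and an attack $a=\mathcal T_dg$, chosen as follows.

- In pattern I, take $v=0$ and $g=s_jg_*$.
- In patterns II and III, draw independent digits $V_1,\dots,V_L$ uniformly from $\Sigma=\{0,\dots,W-1\}^{pd}$. Independently draw $Z$ uniformly from $[0,1)^{pd}$. Set
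$$v=\sum_{i\le L}V_iW^{-i},\qquad v+g=\sum_{i\le j}V_iW^{-i}+W^{-j}(h+Z).\tag{3}$$

In the second case, every coordinate of $g-s_jg_*$ has modulus at most $\frac32W^{-j}$. So in all patterns
$$|g-s_jg_*|\le\varepsilon s_j,\qquad |\mathcal T_dg|\le(\gamma_d^{-1}+\varepsilon)s_j .\tag{4}$$

Condition on the *past*, meaning the key and everything before the slot. Let $x^0$ be the state of a copy of the plant that starts the slot in the true state and is driven by $u$. Since $\mathcal T_dg$ is an input-output trajectory of the plant from rest, superposition gives, on the slot,
$$y^a=Cx^0,\qquad \xi=c+g,\qquad c:=H^{1/2}(u-Fx^0)-v.\tag{5}$$

Two facts follow.

1. The block $c_i$ and the station's message at step $i$ are functions of $v$ and of the monitor's messages at steps $0,\dots,i-1$.
2. The monitor's measurements up to step $i$ are functions of blocks $0,\dots,i$ of $r=v+g+c$.

Say that $c$ *answers* scale $j$ if some block satisfies $|c_i|>\theta s_j$ and the first such block satisfies $|c_i|\le2s_j$. The intervals $(\theta s_j,2s_j]$ are disjoint, so a given $c$ answers at most $d$ scales.

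If the true scale $j$ is not answered, then either $|c|\le\sqrt d\,\theta s_j\le\varepsilon s_j$ or $|c|>2s_j$. In both cases, (4) and (5) give
$$|\xi|\ge(1-2\varepsilon)s_j\quad\text{on the slot.}\tag{6}$$

### B. Locating the scale

Identify $\Sigma$ with the group $\mathbb Z_W^{pd}$. Let $\mathcal D_L$ be the following law of $(\nu,U,V)$. The index $\nu$ is uniform on $\{1,\dots,L\}$, and $V$ is independent and uniform on $\Sigma^L$. Further, $U_i=V_i$ for $i<\nu$, $U_\nu=V_\nu+h$, and the digits $U_i$ with $i>\nu$ are fresh and uniform.

The next lemma adapts the round elimination method [14], [15] to this law.

**Lemma 2.** Two parties hold $U$ and $V$, and may use shared and private randomness. They exchange $t$ messages of at most $R$ bits each, in a fixed order. The holder of $V$ then outputs a list of at most $d$ indices. If $L=L_0b^t$ for positive integers $L_0$ and $b$, the list contains $\nu$ with probability at most
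$$d/L_0+t\sqrt{R/b}.$$

*Proof.* For $t=0$, this holds because $V$ is independent of $\nu$.

Let $t\ge1$, and fix the randomness without decreasing the success probability. Suppose the holder of $U$ sends the first message $\mu=\mu(U)$. The other case is the same, because exchanging $U$ and $V$ only replaces $h$ by $-h$.

Split the strings into $b$ equal blocks $U^i$ and $V^i$. Given that $\nu$ lies in block $i$, at position $\nu'$, the following four objects are independent:

- the common uniform prefix $U^{<i}=V^{<i}$;
- the triple $(\nu',U^i,V^i)$, which has law $\mathcal D_{L/b}$;
- the uniform suffix $U^{>i}$;
- the uniform suffix $V^{>i}$.

The chain rule for mutual information gives
$$\frac1b\sum_{i}I(\mu;U^i\mid U^{<i})\le\frac Rb.\tag{7}$$

We now build a protocol for $\mathcal D_{L/b}$. Using shared randomness, the parties draw $i$, a prefix, and a value of $\mu$ from its conditional law given the prefix. They put their inputs in block $i$. The first party draws $U^{>i}$ from its conditional law given $(U^{<i},U^i,\mu)$, or arbitrarily if that event has probability zero. The second party draws $V^{>i}$ uniformly. They run the remaining $t-1$ messages and keep the part of the list that lies in block $i$.

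By (7) and Pinsker's inequality, the simulated and true laws of $(i,U^{<i},U^i,\mu)$ are within total variation distance $\sqrt{R/b}$. Given these variables, all others have the same conditional law in both experiments. The success probability therefore drops by at most $\sqrt{R/b}$, and induction completes the proof. ∎

In the control loop, the station can also signal to the monitor through $u$. The random term $Z$ in (3) masks small signals of this kind, and large ones are already too costly by (6). The next proof makes this precise.

**Lemma 3.** Suppose all messages in a slot have at most $R$ bits, and the scale $\nu$ of the burst is uniform on $\{1,\dots,L\}$. For every past, $\nu$ is answered with probability at most
$$\pi=\begin{cases}
d\,2^{(d-1)R}/L&\text{in pattern I},\\[2pt]
2\varepsilon+d/L_0+\sqrt{(d-1)R/b}&\text{in pattern II, if }L=L_0b,\\[2pt]
2\varepsilon+d/L_0+(2d-2)\sqrt{R/b}&\text{in pattern III, if }L=L_0b^{2d-2}.
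\end{cases}$$

*Proof.* In pattern I, the vector $c$ is determined by the monitor's first $d-1$ messages. It takes at most $2^{(d-1)R}$ values, and each answers at most $d$ scales.

For patterns II and III, we modify the experiment twice.

First, feed the monitor's maps with $v+g$ in place of $v+g+c$. Given $(\nu,V)$, the blocks of $v+g$ are independent and uniform on cubes of side $W^{-\nu}$. Run the original and modified experiments with the same $(\nu,V)$. If the monitor's inputs have agreed before step $i$, then both experiments have the same $c_0,\dots,c_i$.

If $|c_i|>\theta s_\nu$, the event "$\nu$ is answered" has been decided, in the same way in both. Otherwise, the conditional laws of the next input differ by a translation through $c_i$. Their total variation distance is at most
$$W^\nu|c_i|_1\le\sqrt p\,\theta\kappa=\varepsilon/d.$$
Couple them maximally at each step. The probability of the event changes by at most $\varepsilon$.

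Second, replace $v+g$ by $\sum_{i\le L}U_iW^{-i}+W^{-L}Z'$. Here $(\nu,U,V)$ has law $\mathcal D_L$, and $Z'$ is independent and uniform on $[0,1)^{pd}$. Given $(\nu,V)$, the two vectors have the same law unless the addition $V_\nu+h$ wraps around modulo $W$. This has probability at most $|h|_1/W\le\varepsilon$.

What remains is a protocol as in Lemma 2. The monitor holds $U$ and $Z'$. The station holds $V$, computes $c$, and lists the scales that $c$ answers. Only messages from steps $0,\dots,d-2$ affect $c$. In pattern II they form one message of $(d-1)R$ bits. In pattern III there are $2d-2$ messages of $R$ bits. ∎

### C. Proof of the lower bounds in Theorem 1

Put $\mathcal E=(\gamma_d^{-1}+\varepsilon)^{-2}$. The attacker plays independent bursts in consecutive slots. In each slot it chooses scale $j$ with probability proportional to $s_j^{-2}$. It starts another burst as long as the sum of the squared scales used so far is at most $\mathcal E-\varepsilon^2$. Afterwards $a=0$ and $v=0$.

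The final sum lies in $(\mathcal E-\varepsilon^2,\mathcal E]$, so $\|a\|_2\le1$ by (4). There are at most $\mathcal E/s_L^2$ bursts, so the attack ends by time $T_L=d\gamma_d^2W^{2L}$. Apply Lemma 3 with $R=\max_{k\le T_L}R_k$.

Let $\bar s^2$ be the mean squared scale of one burst. By the choice of probabilities, $\Pr(\text{scale }j)\,s_j^2=\bar s^2/L$ for every $j$. Each scale thus contributes equally to the expected energy. Lemma 3 and (6) give, on each slot that is used,
$$\mathbb E\big[|\xi|^2\mid\text{past}\big]\ge(1-2\varepsilon)^2(1-\pi)\,\bar s^2 .$$
Whether a slot is used depends only on the past. Summing over slots yields
$$\mathbb E\|\xi\|_2^2\ge(1-2\varepsilon)^2(1-\pi)(\mathcal E-\varepsilon^2).\tag{8}$$
The random pair $(v,a)$ is independent of the key. Some fixed pair therefore satisfies (8), and the right side is a lower bound on $J^2$.

It remains to make $\pi$ small. Note that $\log T_L=O(L)$, and fix $L_0\ge2d/\varepsilon$.

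- In (i), let $(d-1)\rho<1$. Then $2^{(d-1)R}=O(L^{(d-1)\rho})=o(L)$.
- In (ii-a), let $d$ be arbitrary. Then $R/b\to0$ as $b\to\infty$.
- In (iii), let $(2d-2)\rho<1$. Then $R/b=O(b^{(2d-2)\rho-1})\to0$.
- If $d=1$, then $\pi$ does not depend on $R$.

In each case $\pi\le3\varepsilon$ for a suitable large $L$. Letting $\varepsilon\to0$ in (8) gives $J\ge\gamma_d$.

The largest admissible $d$ is $\lceil1/\rho\rceil$ in (i) and $\lceil1/(2\rho)\rceil$ in (iii). When every $d$ is admissible, Lemma 1(c) gives $J\ge J_1$. The case $d=1$ gives $J\ge\gamma_1$ at every rate. ∎

**Remark 2.** The attack above requires no knowledge of the maps of the scheme or of its key. The proof for pattern I uses only $v=0$. It remains valid if the monitor knows the attack exactly and the return link is unlimited.

## V. Resilient Control with a Trusted Link

### A. The controller

The value $\gamma_\infty=J_1$ is approached by the linear controllers in (2), without any messages. Now let $d$ be finite and take $\Theta,\Lambda$ from Lemma 1(b).

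Suppose the station can form an estimate $\hat\alpha(k)$ of $\alpha(k)$ from the messages up to time $k+d-1$. Let it apply
$$(K_c+\Theta I_cK_G)\,\mathrm{col}(u,y^a)=v-z^{-d}\Lambda\hat\alpha .\tag{9}$$
This is a controller of the form used in [1], with one additional input. It is well posed because the coefficient of $u(k)$ is $H^{1/2}$.

Since $K_G\,\mathrm{col}(u,y^a)=-K_Ga$, equation (9) gives
$$\xi=\alpha+\Theta I_cK_Ga-z^{-d}\Lambda\hat\alpha.$$
By (1), $I_GK_c+I_cK_G=I$, and hence $\Theta a=(I-z^{-d}\Lambda)\alpha+\Theta I_cK_Ga$. Combining the two,
$$\xi=\Theta a+z^{-d}\Lambda(\alpha-\hat\alpha).\tag{10}$$
As $\|\Theta\|_\infty\le\gamma_d$, it suffices to make $\alpha-\hat\alpha$ small.

### B. Pattern I

The monitor knows $\xi=r-v$. From an estimate $\hat\xi$, the station forms $\hat\alpha=\hat\xi+v-r^c$, so that $\alpha-\hat\alpha=\xi-\hat\xi$.

The code below uses the ideas of zooming and logarithmic quantization [12], [13]. It spreads a large change of exponent over $d$ samples, and abandons the transmission if a much larger value arrives.

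**Algorithm 1.** Fix $0<\varepsilon\le1$ and $\Gamma\ge1$, and put $\Delta=d+\lceil\log(1/\varepsilon)\rceil$. With $n(-1)=-\infty$, define the exponent
$$n(k)=\max\Big\{\big\lceil\log\max\{|\xi(k)|,(k+1)^{-1}\}\big\rceil,\ n(k-1)-1\Big\}.$$
Call $k$ a *jump* if $n(k)-n(k-1)\ge\Delta$. In particular, $0$ is a jump. Let $\tau$ be the last jump at or before $k$. The message $\mu(k)$ has three fields:

1. a point within distance $\varepsilon$ of $2^{-n(k)}\xi(k)$, taken from a fixed finite net of the unit ball;
2. the number $\min\{n(k)-n(k-1),\Delta\}\in\{-1,\dots,\Delta\}$;
3. if $k-\tau<d$, digit number $k-\tau$ of the $d$-digit expansion of $\lceil\log\Gamma\rceil-n(\tau)$ in base $\lceil(\log(\tau+1)+\log\Gamma+2)^{1/d}\rceil$.

If there is a jump in $(k,k+d-1]$, the decoder sets $\hat\xi(k)=0$. Otherwise it recovers $n(\tau)$ from the third fields and $n(k)$ from the second fields, and multiplies the net point by $2^{n(k)}$. If $|\xi|$ has exceeded $\Gamma$, messages and estimates may be defined arbitrarily.

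**Lemma 4.** Algorithm 1 has $R_k\le\frac1d\log\log(k+2)+O(1)$. Moreover,
$$\|\xi\|_{[0,k+d-1]}\le\Gamma\quad\Longrightarrow\quad\|\xi-\hat\xi\|_{[0,k]}\le4\sqrt d\,\varepsilon\Gamma .$$

*Proof.* The first two fields have bounded size, which gives the rate. Under the hypothesis, $-\log(\tau+1)\le n(\tau)\le\lceil\log\Gamma\rceil$, so $d$ digits suffice.

Let $j\le k$. If there is no jump in $(j,j+d-1]$, all digits of the last jump at or before $j$ have been sent by time $j+d-1$. The error at time $j$ is then at most $\varepsilon2^{n(j)}$.

If there is a jump $j'$ in that interval, then $n(j')\ge n(j)+\Delta-d$, because $n$ falls by at most one per step. The error is then $|\xi(j)|\le2^{n(j)}\le\varepsilon2^{n(j')}$.

In both cases,
$$|\xi(j)-\hat\xi(j)|^2\le\varepsilon^2\sum_{i=0}^{d-1}4^{n(j+i)}.$$
The definition of $n$ gives
$$4^{n(j)}\le4|\xi(j)|^2+4(j+1)^{-2}+\tfrac14\,4^{n(j-1)}.$$
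Summing, we obtain $\sum_{j\le k+d-1}4^{n(j)}\le\frac{16}3(\Gamma^2+2)\le16\Gamma^2$, and the claim follows. ∎

*Proof of the upper bound in (i).* Take $d=\lceil1/\rho\rceil$ and any $\Gamma>\gamma_d$. Choose $\varepsilon$ so that
$$\gamma_d+4\sqrt d\,\varepsilon\Gamma\|\Lambda\|_\infty\le\Gamma.\tag{11}$$
If $\|\xi\|_{[0,k-1]}\le\Gamma$, Lemma 4 bounds $\|\xi-\hat\xi\|_{[0,k-d]}$. Then (10) and (11) give $\|\xi\|_{[0,k]}\le\Gamma$. By induction, $J\le\Gamma$. Since $1/d\le\rho$, the rate is admissible. ∎

### C. Pattern II

Here the monitor knows $r$, the station knows $r^c$, and $|r(k)-r^c(k)|\le\bar\alpha:=\|K_c\|_\infty$. We use modulo binning, as in source coding with side information [19].

*Proof of the upper bound in (ii-b).* Take $d=1$ and $\delta_k=\varepsilon(k+1)^{-\rho/p}$. For each coordinate, the monitor sends $\lfloor r(k)/\delta_k\rfloor$ modulo $\lceil2\bar\alpha/\delta_k\rceil+1$. This requires $\rho\log(k+2)+O(1)$ bits in total.

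The station identifies the cell of $r(k)$ from $r^c(k)$, so each coordinate of $\alpha(k)$ is recovered to within $\delta_k$. Since $\rho>p/2$, we have $\|\alpha-\hat\alpha\|_2=O(\varepsilon)$. By (10), $J\le\gamma_1+O(\varepsilon)$. ∎

### D. Pattern III

For each sample $k$ and each coordinate, the two sites run a protocol of $t=2d$ messages. These are carried by $\mu'(k),\mu(k),\dots,\mu'(k+d-1),\mu(k+d-1)$. The protocol is a hashed multiway search, of the kind used for comparing integers [14]. Its errors are one-sided, which keeps the mean square error proportional to $\alpha^2$.

In this subsection, $r$, $r^c$ and $\alpha$ denote one coordinate at time $k$. Put $w_j=2^{-j}\bar\alpha$ for the levels $j=0,\dots,b^t-1$. Here $b\ge2$ is the least integer with $w_{b^t-1}\le(k+1)^{-1}$, so $b=O((\log(k+2))^{1/t})$.

Call level $j$ *close* if the cell indices $\lfloor r/w_j\rfloor$ and $\lfloor r^c/w_j\rfloor$ differ by at most one. The close levels form an initial segment $\{0,\dots,j^*\}$. A close level satisfies $|\alpha|<2w_j$, and any other level satisfies $|\alpha|>w_j$.

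**Algorithm 2.** Fix $0<\varepsilon\le1$ and an integer $q\ge27t/\varepsilon^2$. The key supplies a fresh uniformly random function $\mathbb Z\to\{1,\dots,q\}$ for every test. Start with the interval of all levels.

1. The sender divides the current interval into $b$ equal parts. For the first level of each part except the first, it sends the hash of its own cell index.
2. The receiver accepts a tested level if the hash matches that of one of the three indices within distance one of its own index.
3. The new interval is the part just before the first rejected level, or the last part if none is rejected. The receiver announces this choice in its next message, if there is one.
4. With the last message, the monitor also sends $\lfloor r/(\varepsilon w_j)\rfloor$ modulo $\lceil4/\varepsilon\rceil+1$, for each of the $b$ levels still under consideration.
5. The station ends with a single level $\hat\jmath$. It chooses $\hat\alpha\in(-2w_{\hat\jmath},2w_{\hat\jmath})$ such that $r^c+\hat\alpha$ has the residue received for that level. If there is no such value, it sets $\hat\alpha=0$.

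**Lemma 5.** Each message of Algorithm 2 has $O(b)$ bits, and
$$\mathbb E|\alpha-\hat\alpha|^2\le\varepsilon^2\big(5\alpha^2+(k+1)^{-2}\big).$$

*Proof.* The message size follows from the description. A close level is never rejected, so $\hat\jmath\ge j^*$ always.

Equality holds unless, in some message, the first tested level that is not close is accepted. The values $r$ and $r^c$ are independent of the hash functions for sample $k$. This event therefore has probability at most $3t/q$.

If $\hat\jmath=j^*$, the residue identifies the cell of $r$. The error is then at most
$$\varepsilon w_{j^*}\le\varepsilon\max\{2|\alpha|,(k+1)^{-1}\}.$$
If $\hat\jmath>j^*$, then $w_{\hat\jmath}<|\alpha|$ and the error is at most $3|\alpha|$. This case contributes at most $27t\alpha^2/q\le\varepsilon^2\alpha^2$ to the mean square. ∎

*Proof of the upper bound in (iii).* Take $d=\lceil1/(2\rho)\rceil$. At most $pd$ protocols are active at any time, so $R_k=O((\log(k+2))^{1/(2d)})$, which is admissible. Summing Lemma 5 over samples and coordinates gives $\mathbb E\|\alpha-\hat\alpha\|_2^2\le\varepsilon^2(5\bar\alpha^2+2p)$. By (10), $J\le\gamma_d+O(\varepsilon)$. This completes the proof of Theorem 1. ∎

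### E. Attack stability margin

Let $v=0$. Call an attack *$\beta$-bounded* if
$$\|a\|_{[0,k]}\le\beta\|e\|_{[0,k]}+1\quad\text{for all }k.$$
This includes the multiplicative attacks of [1] with $\|\Phi^a\|_\infty\le\beta$, together with an additive part of unit energy. It also includes time-varying attacks.

**Corollary 1.** Consider schemes without a key in pattern I, with $v=0$ and $R_k\le\rho\log\log(k+2)+O(1)$. Put $d=\lceil1/\rho\rceil$.

(a) If $\beta\gamma_d<1$, some scheme keeps $\|e\|_2$ uniformly bounded over all $\beta$-bounded attacks.

(b) If $\beta\gamma_d>1$, every scheme admits a $\beta$-bounded attack with $\|e\|_2=\infty$.

*Proof.* (a) For $d=\infty$, use (2) and the small gain theorem. Otherwise use Algorithm 1 with
$$\Gamma=\frac{2\gamma_d}{1-\beta\gamma_d},\qquad 4\sqrt d\,\varepsilon\|\Lambda\|_\infty\le\frac{1-\beta\gamma_d}2 .$$
Suppose $\|\xi\|_{[0,k-1]}\le\Gamma$. Since $\|e\|_{[0,k]}\le\|\xi\|_{[0,k]}$, equation (10) and Lemma 4 give
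$$\|\xi\|_{[0,k]}\le\gamma_d\big(\beta\|\xi\|_{[0,k]}+1\big)+\tfrac12(1-\beta\gamma_d)\Gamma.$$
Hence $\|\xi\|_{[0,k]}\le\Gamma$, and induction applies.

(b) The proof of (8) can start at any time and from any past, since this adds only a constant to $T_L$. If $d=\infty$, apply it with a finite burst length $d'$ such that $\beta\gamma_{d'}>1$. From any past we thus obtain a finite attack segment of energy at most one, during which $\xi$ gains energy greater than $\beta^{-2}$.

After $i$ such segments, set $a=0$. If the attack stayed zero, we would have $\|e\|_2^2=\|\xi\|_2^2>i\beta^{-2}$. So at some finite time the accumulated energy of $e$ exceeds $i\beta^{-2}$, and we start the next segment then. During that segment,
$$\|a\|_{[0,k]}\le\sqrt{i+1}\le\sqrt i+1\le\beta\|e\|_{[0,k]}+1.$$
Repeating this indefinitely gives the required attack. ∎

The attack in part (b) is not time-invariant. Against this class of attacks, a constant-rate link leaves the margin $1/J_1$ of [1, Thm. 13] unchanged.

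**Example 1.** Take a first-order plant with $A>1$, $B=1$ and $C\ne0$. Then
$$S=\frac{A^2S}{1+S}+C^2,\qquad P_d\to\frac S{C^2},\qquad J_1^2=1+\frac{S^2}{C^2}.$$
As $C\to0$, we have $S\to A^2-1$ and $P_d\to(A^{2d}-1)/(A^2-1)$. Hence
$$\gamma_d\to A^d\quad\text{for each fixed }d,\qquad J_1\to\infty .$$
So every positive $\rho$ can improve on $J_1$ by an arbitrarily large factor.

For $A=2$ and $C=0.01$, the first three steps are $\gamma_1\approx2.00$, $\gamma_2\approx4.00$ and $\gamma_3\approx8.00$, while $J_1\approx300$.

For $d=1$, one can take $\Theta=[H^{1/2}\ \ 0]$, which gives $\|\Lambda\|_\infty=2S/(S-1)<3$. Condition (11) holds with $\Gamma=2.5$ and $\varepsilon=1/64$. Send the exponent $n(k)$ itself at every sample, in place of fields 2 and 3. The net needs 6 bits, and the exponent needs 6 bits as long as $k<2^{60}$.

Thus 12 trusted bits per sample keep the error norm at most $2.5$ for the first $2^{60}$ samples. By Theorem 1(i), no constant rate gives less than $J_1\approx300$ on an infinite horizon.

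## VI. Conclusions

The resilience $J_1$ of [1] is optimal among all stations assisted by a passive monitor at a constant trusted rate, including nonlinear and keyed ones. Growing rates lower it through the values $(1+\lambda_{\max}(P_dS))^{1/2}$, and no rate goes below the value for $d=1$.

The rate required depends strongly on who knows the reference. It is doubly logarithmic in time when both sites know it, and logarithmic on a one-way link when only the station does. A keyed two-way link reduces the logarithm to a fractional power. In the first of these cases the required rate is small on any practical horizon, as Example 1 shows.

Theorem 1 does not determine the optimum in pattern II at rates $\rho\log k$ with $0<\rho\le p/2$. Variable-length messages, noise and simultaneous faults are also outside its scope.

## References

[1] L. Li, S. X. Ding, M. Zhong, D. Zhao and Y. Shi, "Analysis, detection and control of secure and safe cyber-physical control systems in a unified framework," arXiv:2601.07150, 2026.

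[2] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Syst. Mag.*, vol. 35, no. 1, 2015.

[3] A. Teixeira, I. Shames, H. Sandberg and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

[4] S. X. Ding, L. Li, D. Zhao, C. Louen and T. Liu, "Application of the unified control and detection framework to detecting stealthy integrity cyber-attacks on feedback control systems," *Automatica*, vol. 142, 2022.

[5] K. Glover and D. McFarlane, "Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[6] D. Zhao, S. Z. Khong and L. Qiu, "Stabilization of cascaded two-port networked systems with simultaneous nonlinear uncertainties," arXiv:2008.02152, 2020.

[7] S. Fang, K. H. Johansson, M. Skoglund, H. Sandberg and H. Ishii, "Two-way coding and attack decoupling in control systems under injection attacks," arXiv:1909.01999, 2019.

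[8] B. Wolleswinkel and R. Ferrari, "Quantifying control performance loss for a least significant bits authentication scheme," arXiv:2604.05706, 2026.

[9] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, 2007.

[10] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Syst. Control Lett.*, vol. 55, 2006.

[11] O. Sabag, P. Tian, V. Kostina and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246, 2021.

[12] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[14] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

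[15] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[16] W. S. Wong, "Control communication complexity of distributed control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[17] C. Foias and A. E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.

[18] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[19] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.
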